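\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\hinv}{h_{\mathrm{inv}}}
\newcommand{\hstr}{h_{\mathrm{inv}}^{*}}
\newcommand{\rinv}{r_{\mathrm{inv}}}
\newcommand{\rstr}{r_{\mathrm{inv}}^{*}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Invariance Entropy on Solid Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao recently showed that finite strict invariance entropy can exceed ordinary
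invariance entropy, using a Cantor set of initial states in a target without
interior in \(\R^3\). We show that the gap needs neither thin geometry nor a
lack of controllability. Let \(Q\) be the closure of any bounded connected
Lipschitz domain in \(\R^n\), \(n\ge2\), and let
\(0\le\alpha\le\beta<\infty\). We construct a quadratic vector field \(f\)
such that the fully actuated system \(\dot x=f(x)+u\), with any sufficiently
large ball as control range, has ordinary entropy \(\alpha\) and strict entropy
\(\beta\) when \(Q\) is both the initial set and the target. The dimension is
optimal: for scalar systems, the two entropies of a weakly invariant compact
interval agree. For fully actuated systems on convex bodies, ordinary entropy is
the lower semicontinuous envelope of strict entropy, and the two agree for a
generic body.
\end{abstract}

\section{Introduction}

\emph{Can an arbitrarily small tolerance lower the data rate of a control task
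by a fixed amount?} A controller behind a digital channel has finitely many
inputs to choose from on a bounded time interval. To confine all states of a set
\(K\) to a target \(Q\), it may need more inputs as the interval becomes longer.
The least exponential growth rate of their number was introduced as topological
feedback entropy by Nair, Evans, Mareels, and Moran \cite{NEMM}, and as
invariance entropy by Colonius and Kawan \cite{CK}; see \cite{CKN,KawanBook} for
the relation between these notions. Invariance entropy has two versions. The
strict entropy \(\hstr(K,Q)\) allows no excursion from \(Q\). The ordinary
entropy \(\hinv(K,Q)\) allows excursions of size \(\eps\), and \(\eps\) tends to
zero once the growth rate has been computed.

For linear systems and initial sets of positive measure, the ordinary entropy is
the sum of the positive real parts of the eigenvalues \cite{CK}. On control
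sets, Kawan obtained upper bounds from periodic trajectories and a formula for
scalar control-affine systems with one input \cite{KawanCS}. Da Silva and Kawan
obtained a formula and continuous dependence on parameters under uniform
hyperbolicity \cite{DK1,DK2}. In his thesis, Kawan asked whether the two
entropies agree whenever the strict one is finite, and whether they depend
continuously on \(K\) and \(Q\)
\cite[Open Questions 2.1.15 and 2.2.14]{KawanThesis}.

Yao \cite{Yao} answered the first question with a system on \(\R^3\) for which
\(\hinv(K,Q)=0\) and \(\hstr(K,Q)=\log2\). The same example shows that strict
entropy is not lower semicontinuous in \(K\). To our knowledge it is the only
earlier example of a finite gap. It is degenerate in several ways. The initial
set is a Cantor set, the target is a larger set with empty interior and
uncountably many components, and two of the three coordinates cannot be
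influenced by the control. Yao traces the gap to this thin geometry and proposes
to look for hypotheses that restore equality. We address two questions.
\begin{itemize}
\item Does equality hold if \(K=Q\), the target is as regular as a ball, and the
control can move the state in every direction?
\item Which pairs of entropies occur, in which dimensions, and for how many
targets?
\end{itemize}

\emph{On the closure of every bounded connected Lipschitz domain of dimension at
least two, every pair \(0\le\alpha\le\beta<\infty\) occurs as the ordinary and
strict entropy of a fully actuated quadratic system, with \(K=Q\).} This is
Theorem~\ref{thm:main}. Thus no smoothness or convexity of the target, and no
size of the control range, forces equality.

Three results complement it. For a ball and a field with \(\alpha=0<\beta\),
Theorem~\ref{thm:scale} shows that the logarithm of the number of controls has
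order \(\min\{T,\eps^{-1/2}\}\), for large horizon \(T\) and small tolerance
\(\eps\). For fully actuated systems on convex bodies,
Theorem~\ref{thm:envelope} shows that a gap is the same thing as a failure of
lower semicontinuity of strict entropy, and that a generic body has no gap.
Theorem~\ref{thm:scalar} proves equality for scalar systems on intervals, with
initial sets of positive measure. The appendix gives planar examples of a gap
under uniform contraction, on the closure of a control set, and on an isolated
set.

\emph{In the main construction, the tolerance allows the controller to rotate
its uncertainty.} Inside \(Q\) the linearized dynamics preserves a cone of
expanding vectors. Just outside \(Q\) it rotates slowly, and an expanding
direction can be turned into a contracting one. This exchange of directions is
the idea of Ma\~n\'e and Bochi for lowering Lyapunov exponents \cite{Bochi}. Our
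model for it is the discontinuity of the lower spectral radius described by
Bochi and Morris \cite[Example 1.1]{BM}. The contribution here is to place the
onset of rotation on the boundary of a prescribed target and to compute both
entropies of the resulting nonlinear system.

\section{Kawan's questions on solid targets}

We consider systems \(\dot x=F(x,u)\) on Euclidean \(\R^n\). The control range
\(U\subset\R^m\) is compact, and \(F\) and \(D_xF\) are continuous on
\(\R^n\times U\). Controls are measurable maps \([0,\infty)\to U\), and
\(\varphi(t,x,u)\) denotes the solution starting at \(x\). A control
\emph{keeps} \(x\) in a set \(E\) on a time interval if the solution exists and
lies in \(E\) on that interval. A compact set is \emph{weakly invariant} if each
of its points is kept in it on \([0,\infty)\) by some control. We write \(\B\)
for the closed unit ball, \(N_\eps(Q)\) for the open \(\eps\)-neighborhood of
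\(Q\), \(t^+=\max\{t,0\}\), and \(\log^+t=(\log t)^+\).

For a compact set \(K\) and any \(E\supseteq K\), let \(\rstr(T,K,E)\) be the
least size of a family of controls such that each point of \(K\) is kept in
\(E\) on \([0,T]\) by a member of the family. Put
\(\rinv(T,\eps,K,Q)=\rstr(T,K,N_\eps(Q))\). The strict and ordinary invariance
entropies are
\[
\hstr(K,E)=\limsup_{T\to\infty}\frac1T\log\rstr(T,K,E),
\qquad
\hinv(K,Q)=\lim_{\eps\downarrow0}\hstr(K,N_\eps(Q)).
\]
This is the notation of \cite{CK,Yao}. In \cite{KawanBook} the two quantities
are called invariance entropy and outer invariance entropy. The number
\(\rstr(T,K,E)\) is nondecreasing in \(T\) and \(K\) and nonincreasing in \(E\).
In particular, \(\hinv(K,Q)\le\hstr(K,Q)\). Kawan's first question is whether
this is an equality when the right side is finite. We study it for the following
targets and systems.

\begin{definition}
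A \emph{body} is a nonempty compact set \(Q\subset\R^n\) with connected interior
such that, for every \(x\in Q\), there are \(v\in\R^n\) and \(\delta>0\) with
\begin{equation}\label{eq:body}
y+tw\in\inter Q
\quad\text{whenever}\quad
y\in Q,\ \ |y-x|\le\delta,\ \ |w-v|\le\delta,\ \ 0<t\le\delta .
\end{equation}
\end{definition}

The closure of a bounded connected Lipschitz domain is a body: where it is
locally the epigraph of a Lipschitz function, take \(v\) vertical. A compact
convex set with an interior point \(o\) is a body: take \(v=o-x\). Every body is
the closure of its interior, and any two of its points are joined by a polygonal
path in it. The bodies in \(\R\) are the nondegenerate compact intervals.

\begin{definition}
Let \(f\in C^1(\R^n,\R^n)\) and let \(U\subset\R^n\) be compact. The system
\begin{equation}\label{eq:system}
\dot x=f(x)+u,\qquad u\in U,
\end{equation}
is \emph{fully actuated} on \(Q\) if \(Q\) lies in the open set
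\(\Omega=\{x:-f(x)\in\inter U\}\).
\end{definition}

In a given compact subset of \(\Omega\), every piecewise \(C^1\) path \(\gamma\)
of sufficiently small speed is a trajectory, with control
\(\dot\gamma-f(\gamma)\). We call such paths \emph{slow}. Thus a body
\(Q\subset\Omega\) is weakly invariant, the system is small-time locally
controllable at each of its points, and any of its points can be steered to any
other without leaving \(Q\).

\section{Main Construction and Mechanism}

This section describes the system, explains why its two entropies differ, and
states the results. The proofs are in Section~\ref{sec:verification}.

\subsection{Quadratic Field}

Let \(Q\subset\R^n\) be a body, \(n\ge2\). Choose a point \(p\) that minimizes
\(x_1\) on \(Q\). The coordinate \(x_2\) is not constant on \(Q\), so after
changing its sign if necessary, \(p\) does not minimize it. Choose a point \(q\)
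that does. After a translation and a dilation,
\begin{equation}\label{eq:position}
Q\subset\{x_1\ge0,\ x_2\ge0\},\qquad p,q\in Q,\qquad
p_1=0,\quad p_2=1,\quad q_2=0 .
\end{equation}
These changes of coordinates preserve both entropies, the form
\eqref{eq:system}, full actuation, and the degree of a polynomial field.

Fix \(\beta\ge0\) and a real number \(a\le\beta\), and put \(\kappa=2\beta-a\).
Define \(f\) by
\begin{equation}\label{eq:field}
f_1=\beta x_1+\tfrac12x_2^2,\qquad
f_2=\tfrac12x_1^2+\beta x_2+\tfrac\kappa2(x_2-1)^2,\qquad
f_j=0\quad(j\ge3).
\end{equation}
Let \(U\) be any compact set with \(-f(Q)\subset\inter U\). The Jacobian of
\(f\) vanishes outside its upper left block
\[
A(x)=\begin{pmatrix}\beta&x_2\\ x_1&\beta+\kappa(x_2-1)\end{pmatrix},
\qquad\text{and}\qquad \operatorname{div}f(x)=a+\kappa x_2 .
\]
Consider two trajectories with the same control. The last \(n-2\) components of
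their difference are constant. Since \(f\) is quadratic, the first two
components \(d=(d_1,d_2)\) satisfy exactly
\begin{equation}\label{eq:difference}
\dot d=A(\bar x(t))\,d,
\end{equation}
where \(\bar x(t)\) is the midpoint of the two trajectories.

\subsection{Invariant Cone}

While both trajectories stay in \(Q\), the off-diagonal entries of \(A(\bar x)\)
are nonnegative. The cone \(\{d_1,d_2\ge0\}\) is then invariant, and in it
\(d_1\) grows at rate at least \(\beta\). No control avoids this expansion. On
the other hand,
\begin{equation}\label{eq:saddle}
A(q)=\begin{pmatrix}\beta&0\\ q_1&a-\beta\end{pmatrix}
\end{equation}
has eigenvalues \(\beta\) and \(a-\beta\le0\). A controller that works near
\(q\) therefore needs a rate only slightly above \(\beta\), and the strict
entropy is \(\beta\). The contracting eigenvalue does not reduce it.

\subsection{Exterior Rotation}

At the point \(p-se_1\), which lies at distance \(s>0\) from \(Q\), we have
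\begin{equation}\label{eq:focus}
A(p-se_1)=\beta I+\begin{pmatrix}0&1\\-s&0\end{pmatrix},
\qquad
\exp\Bigl(\frac{\pi}{\sqrt s}A(p-se_1)\Bigr)=-e^{\beta\pi/\sqrt s}I .
\end{equation}
By waiting there, the controller can turn a vector in the \((x_1,x_2)\)-plane
onto any line. It can thus alternate long stays at \(q\) with excursions that
carry the expanding direction of \(A(q)\) to the contracting one. For a fixed
tolerance, an excursion causes a bounded amount of expansion, which is
negligible when the stays are long. Expansion and contraction at \(q\) then
offset each other, and only their sum \(a\) remains.

\subsection{Strict and Approximate Invariance}

The ordinary entropy is therefore \(a^+\), and we can choose it independently of
the strict entropy.

\begin{theorem}[Prescribed entropies on every body]\label{thm:main}
Let \(n\ge2\), let \(Q\subset\R^n\) be a body, and let
\(0\le\alpha\le\beta<\infty\). There is a polynomial vector field \(f\) of degree
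two with the following property. For every compact \(U\) with
\(-f(Q)\subset\inter U\), and every compact \(K\subseteq Q\) of positive
Lebesgue measure, in particular for \(K=Q\), system \eqref{eq:system} satisfies
\[
\hinv(K,Q)=\alpha,\qquad \hstr(K,Q)=\beta .
\]
In the coordinates \eqref{eq:position}, one can take \eqref{eq:field} with any
\(a\) such that \(a^+=\alpha\). If \(a<0<\beta\), then moreover
\(\sup_{T>0}\rinv(T,\eps,K,Q)<\infty\) for every \(\eps>0\).
\end{theorem}

For example, the planar system
\[
\dot x_1=x_1+\tfrac12x_2^2+u_1,\qquad
\dot x_2=\tfrac12x_1^2+x_2+\tfrac32(x_2-1)^2+u_2,\qquad u\in[-6,6]^2,
\]
has \(\hinv(Q,Q)=0\) and \(\hstr(Q,Q)=1\) on the unit disc \(Q\) centered at
\((1,1)\).

The rotation in \eqref{eq:focus} takes a time of order \(\eps^{-1/2}\). On a
ball it cannot be done faster, and this determines the joint dependence on time
and tolerance.

\begin{theorem}[Time and tolerance]\label{thm:scale}
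Let \(n\ge2\) and \(Q=e_1+e_2+\B\). Let \(f\) be given by \eqref{eq:field} with
\(a<0<\beta\), and let \(-f(Q)\subset\inter U\). There are
\(c,C,T_0,\eps_0>0\) such that, for \(T\ge T_0\) and \(0<\eps\le\eps_0\),
\[
c\min\{T,\eps^{-1/2}\}\le\log\rinv(T,\eps,Q,Q)\le C\min\{T,\eps^{-1/2}\}.
\]
\end{theorem}

\subsection{Hausdorff Perturbation}

We now fix an arbitrary system \eqref{eq:system} and vary the target. Let
\(\mathcal K\) be the space of convex bodies in \(\Omega\), with the Hausdorff
metric \(d_H\). Write \(H(Q)=\hinv(Q,Q)\) and \(H^*(Q)=\hstr(Q,Q)\). Given
\(o\in\inter Q\), let \(Q^s=o+s(Q-o)\), \(s>0\), be the dilates of \(Q\). On
\(\mathcal K\), Kawan's equality question is equivalent to a form of his
continuity question.

\begin{theorem}[Ordinary entropy as an envelope]\label{thm:envelope}
For every system \eqref{eq:system}, the functions \(H\) and \(H^*\) are finite
on \(\mathcal K\), and the following hold.
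\begin{enumerate}
\item[(i)] For every \(Q\in\mathcal K\),
\[
H(Q)=\lim_{\eps\downarrow0}\
\inf\{H^*(Q'):Q'\in\mathcal K,\ d_H(Q,Q')\le\eps\}.
\]
Hence \(H(Q)=H^*(Q)\) if and only if \(H^*\) is lower semicontinuous at \(Q\).
\item[(ii)] If \(Q,Q'\in\mathcal K\) and \(Q'\subset\inter Q\), then
\(H^*(Q)\le H(Q')\).
\item[(iii)] The equality \(H=H^*\) holds on a residual subset of
\(\mathcal K\). For given \(Q\) and \(o\), it holds for all but countably many
of the dilates \(Q^s\in\mathcal K\).
\end{enumerate}
\end{theorem}

Apply (ii) to Theorem~\ref{thm:main} with \(Q\) convex and \(\alpha<\beta\).
Both entropies of \(Q^s\) are at least \(\beta\) for \(s<1\), and both are at
most \(\alpha\) for \(s>1\) close to \(1\). So \(H^*\) can fail to be lower
semicontinuous, and \(H\) can fail to be upper semicontinuous, even along
concentric discs.

\subsection{Scalar Systems}

On the line there is no rotation, and on an interval no other mechanism takes
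its place. For a scalar system \(\dot x=F(x,u)\), put
\[
\Gamma(x)=\operatorname{conv}\{(F(x,u),F_x(x,u)):u\in U\}\subset\R^2 .
\]

\begin{theorem}[Equality on intervals]\label{thm:scalar}
Let \(n=1\) and let \(Q\) be a nondegenerate weakly invariant compact interval.
Then
\[
\lambda=\min\{b:(0,b)\in\Gamma(x)\text{ for some }x\in Q\}
\]
exists, and \(\hinv(K,Q)=\hstr(K,Q)=\lambda^+\) for every compact
\(K\subseteq Q\) of positive Lebesgue measure.
\end{theorem}

This extends the scalar formula of \cite{KawanCS}. The system need not be
control-affine or controllable, and \(U\) need not be convex.

\section{Verification of Facts}\label{sec:verification}

For a system \eqref{eq:system}, let \(L\ge1\) bound \(\|Df\|\) on a ball that
contains the \(2\)-neighborhood of the bounded sets under discussion. While two
trajectories with the same control stay in this ball, their distance grows by at
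most the factor \(e^{Lt}\).

\subsection{Steering and Periodic Trajectories}

In this subsection \(f\) is any \(C^1\) field, \(Q\subset\Omega\) is a body, and
\(G\) is a bounded connected open set with
\(\inter Q\subseteq G\subseteq\Omega\). We shall use \(G=\inter Q\) and
\(G=N_\eps(Q)\). The next two statements adapt arguments of Kawan for control
sets \cite{KawanCS}, in particular \cite[Theorem 4.3]{KawanCS}. We prove them
because \(Q\) need not be the closure of a control set, and because its boundary
points are among the initial states.

\begin{lemma}[Steering]\label{lem:steering}
For every closed ball \(B\subset G\) of positive radius there is an integer
\(N\) such that
\[
\rstr(T,Q,Q\cup G)\le N\,\rstr(T,B,Q\cup G)\qquad\text{for all }T>0 .
\]
\end{lemma}

\begin{proof}
Fix \(x\in Q\) and take \(v,\delta\) as in \eqref{eq:body}. For \(0<s\le1\) the
pair \((sv,s\delta)\) also satisfies \eqref{eq:body}. So we may assume that
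\(\gamma(t)=x+tv\), \(0\le t\le\delta\), is slow. Continue \(\gamma\) by a slow
polygonal path in \(G\) that reaches the center of \(B\) at a time \(\tau\). Let
\(u\) be the control of \(\gamma\). For \(y\in Q\) near \(x\) and
\(0<t\le\delta\),
\[
\varphi(t,y,u)=y+tw,\qquad
w=v+\frac1t\int_0^t\bigl(f(\varphi(r,y,u))-f(\gamma(r))\bigr)\,dr .
\]
Here \(|w-v|\le Le^{L\delta}|y-x|\). By \eqref{eq:body}, the trajectory of \(y\)
lies in \(\inter Q\) on \((0,\delta]\) if \(y\) is close enough to \(x\). By
continuous dependence, for \(y\) close enough it also lies in \(G\) on
\([\delta,\tau]\) and ends in \(B\). Finitely many such neighborhoods, say
\(N\), cover \(Q\). Follow each of the \(N\) controls by each control of a
minimal family for \(B\).
\end{proof}

\begin{proposition}[Periodic upper bound]\label{prop:periodic}
Let \(\gamma\) be a \(P\)-periodic trajectory in \(G\). Let
\(\mu_1,\dots,\mu_n\) be the eigenvalues of its monodromy matrix \(M\), the
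transition matrix of \(\dot d=Df(\gamma(t))d\) over \([0,P]\). Then
\[
\hstr(Q,Q\cup G)\le\frac1P\sum_{i=1}^n\log^+|\mu_i| .
\]
\end{proposition}

\begin{proof}
Put \(z=\gamma(0)\) and fix an integer \(k\ge1\). The set \(E_k=M^k\B+\B\) lies
in a box with sides \(2(\sigma_i+1)\), where \(\sigma_i\) are the singular
values of \(M^k\). It is therefore covered by
\(N_k\le C\prod_i\max\{1,\sigma_i\}\) balls \(c_j+e^{-L}\B\), where \(C\)
depends only on \(n\) and \(L\).

Let \(B=z+\rho\B\) with \(\rho>0\) small. The periodic control of \(\gamma\)
keeps \(B\) in \(G\) on \([0,kP]\). Its time-\(kP\) map fixes \(z\) and has
derivative \(M^k\) there, so it sends \(B\) into \(z+\rho E_k\). The segment
from \(z+\rho c_j\) to \(z\), run in unit time, is slow. Its control sends
\(z+\rho c_j+\rho e^{-L}\B\) into \(B\), along trajectories that stay within
\(\rho(|c_j|+1)\) of \(z\), hence in \(G\).

Thus \(N_k\) controls suffice to return every point of \(B\) to \(B\) at time
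\(kP+1\) without leaving \(G\). Concatenation and Lemma~\ref{lem:steering} give
\[
\hstr(Q,Q\cup G)\le\frac{\log N_k}{kP+1}.
\]
As \(k\to\infty\), the \(k\)-th roots of the singular values of \(M^k\) tend to
the numbers \(|\mu_i|\); see \cite[(1.6)]{BM}. This proves the bound.
\end{proof}

Apply the proposition to constant trajectories in \(G=\inter Q\). Eigenvalues
are continuous and \(\inter Q\) is dense in \(Q\), so
\begin{equation}\label{eq:equilibrium}
\hstr(Q,Q)\le\sum_{i=1}^n\bigl(\operatorname{Re}\lambda_i(Df(x))\bigr)^+
\qquad\text{for every }x\in Q,
\end{equation}
where \(\lambda_i(\cdot)\) denotes the eigenvalues, counted with multiplicity.

\subsection{Cone and Volume Estimates}

In this subsection and the next, \(Q\) is a body satisfying
\eqref{eq:position}, \(f\) is given by \eqref{eq:field}, and
\(Q\subset\Omega\). The second estimate below is the volume argument of
\cite{CK}.

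\begin{proposition}[Lower bounds]\label{prop:lower}
If \(K\subseteq Q\) is compact and has positive measure, then
\(\hstr(K,Q)\ge\beta\) and \(\hinv(K,Q)\ge a^+\).
\end{proposition}

\begin{proof}
Suppose one control keeps both \(x\) and \(x+se_1\), \(s>0\), in \(Q\) on
\([0,T]\). By \eqref{eq:position}, the off-diagonal entries of \(A(\bar x(t))\)
are nonnegative. Adding a large multiple of \(I\) makes all entries nonnegative,
so the transition matrix of \eqref{eq:difference} has nonnegative entries. Hence
\(d_1,d_2\ge0\) and
\[
\dot d_1=\beta d_1+\bar x_2d_2\ge\beta d_1 .
\]
It follows that \(s\le e^{-\beta T}\diam Q\). By Fubini's theorem, some line
parallel to \(e_1\) meets \(K\) in a set of linear measure \(\ell>0\). Therefore
\(\rstr(T,K,Q)\ge\ell e^{\beta T}/\diam Q\).

On \(N_\eps(Q)\) we have \(\operatorname{div}f\ge a-\kappa\eps\). Let \(E\) be
the open set of points that a given control keeps in \(N_\eps(Q)\) on \([0,T]\).
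The time-\(T\) map sends \(E\) injectively into \(N_\eps(Q)\). By Liouville's
formula,
\[
e^{(a-\kappa\eps)T}\vol E\le\vol N_\eps(Q).
\]
Since \(\vol K>0\), this gives \(\hstr(K,N_\eps(Q))\ge a-\kappa\eps\). Let
\(\eps\downarrow0\), and recall that entropy is nonnegative.
\end{proof}

On a ball, the expansion survives a tolerance \(\eps\) for a time of order
\(\eps^{-1/2}\).

\begin{proposition}[Slow loss of expansion]\label{prop:slow}
Let \(Q=e_1+e_2+\B\) and \(\beta>0\). For all sufficiently small \(\eps\) and
all \(T>0\),
\[
\rinv(T,\eps,Q,Q)\ge\tfrac12e^{\beta t_*/2},\qquad
t_*=\min\Bigl\{T,\frac{\eps^{-1/2}}{5+\kappa^2}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Let \(\eps\le1\). Suppose one control keeps both \(x\) and \(x+se_1\), \(s>0\),
in \(N_\eps(Q)\) on \([0,T]\). This set is convex, so the midpoint satisfies
\((\bar x_1-1)^2+(\bar x_2-1)^2<(1+\eps)^2\). Consequently,
\[
\tfrac12(\bar x_2-1)^2-2\eps\le\bar x_1\le3,\qquad -\eps\le\bar x_2\le3 .
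\]
As long as \(d_1>0\), the slope \(w=d_2/d_1\) satisfies \(w(0)=0\) and
\[
\dot w=\bar x_1+\kappa(\bar x_2-1)w-\bar x_2w^2\ge-2\eps-(3+\kappa^2)w^2 ,
\]
where we completed the square in \(\bar x_2-1\). For
\(-\sqrt\eps\le w\le0\) the right side is at least \(-(5+\kappa^2)\eps\). So
\(w\ge-\sqrt\eps\) up to time \(t_*\).

Put \(W=\kappa+4/\kappa\). At \(w=W\) we have
\[
\dot w=\bar x_1-\kappa W-\bar x_2W(W-\kappa)\le-1+\eps W^2<0
\]
for small \(\eps\), so \(w\le W\). The two bounds on \(w\) give
\(\bar x_2w\ge-\max\{3\sqrt\eps,\eps W\}\ge-\beta/2\) for small \(\eps\). Hence
\(\dot d_1=(\beta+\bar x_2w)d_1\ge\beta d_1/2\). In particular \(d_1\) stays
positive on \([0,t_*]\), and \(s\le4e^{-\beta t_*/2}\). The claim follows
because \(Q\) contains a segment of length \(2\) parallel to \(e_1\).
\end{proof}

\subsection{Rotation Loop}

\begin{proposition}[Exchange of directions]\label{prop:loop}
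Let \(\beta>0\). There is \(C_0>0\) such that the following holds for all
sufficiently small \(\eps\) and all \(S>0\). There is a periodic trajectory
\(\gamma\) with \(\gamma(0)=q\) that stays within distance \(\eps/2\) of \(Q\).
Its period \(P\) and its monodromy matrix \(\operatorname{diag}(M,I_{n-2})\)
satisfy
\[
S\le P\le S+C_0\eps^{-1/2},\qquad
\|M^2\|\le\exp\bigl(C_0\eps^{-1/2}+aS\bigr).
\]
\end{proposition}

\begin{proof}
Fix a slow polygonal path in \(Q\) from \(q\) to \(p\). Put \(s=\eps/2\), and
extend the path by the segment from \(p\) to \(p-se_1\), run in unit time. For
small \(\eps\), the extended path and its reverse are trajectories in
\(\Omega\). Let \(X\) and \(Y\) be the transition matrices of \(\dot d=A\,d\)
along them.

Define \(\gamma\) in four stages: travel from \(q\) to \(p-se_1\), rest there
for a time \(\theta\), travel back, and rest at \(q\) for the time \(S\). Then
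\[
M=e^{SA(q)}R(\theta),\qquad R(\theta)=Ye^{\theta A(p-se_1)}X .
\]
Since \(\kappa>0\), the matrix \eqref{eq:saddle} has the eigenvector
\(e^+=(1,q_1/\kappa)\) for \(\beta\) and the eigenvector \(e^-=(0,1)\) for
\(a-\beta\). By \eqref{eq:focus}, \(R(\pi/\sqrt s)\) is a negative multiple of
\(R(0)\). The first coordinate of \(R(\theta)e^+\) therefore vanishes for some
\(\theta\in[0,\pi/\sqrt s]\). Fix this \(\theta\), which does not depend on
\(S\), and write \(R=R(\theta)\).

In the basis \((e^+,e^-)\), the upper left entry of \(R\) is zero and
\(e^{SA(q)}=\operatorname{diag}(e^{\beta S},e^{(a-\beta)S})\). Hence
\[
\tr M=e^{(a-\beta)S}\tr R,\qquad \det M=e^{aS}\det R,\qquad
\|M\|\le Ce^{\beta S}\|R\|,
\]
where \(C\) depends only on this basis. The Cayley--Hamilton identity
\(M^2=(\tr M)M-(\det M)I\) now gives
\[
\|M^2\|\le(2C+1)\|R\|^2e^{aS}.
\]
The first three stages take the time \(P-S=O(\eps^{-1/2})\), and
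\(\|R\|\le e^{L(P-S)}\). Both estimates follow.
\end{proof}

\begin{proposition}[Trapping by one control]\label{prop:trap}
Let \(a<0<\beta\). There is \(C_1>0\) such that, for all sufficiently small
\(\eps\), a single control keeps a ball \(q+\rho\B\) in \(N_\eps(Q)\) on
\([0,\infty)\), where \(\exp(-C_1\eps^{-1/2})\le\rho<\eps\).
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:loop} with \(S=(C_0\eps^{-1/2}+\log2)/|a|\). Then
\(\|M^2\|\le1/2\) and \(P=O(\eps^{-1/2})\). Use the periodic control of
\(\gamma\). The first two components of the deviation from \(\gamma\) satisfy
\[
\dot d=A(\gamma(t))d+\eta(d),\qquad
\eta(d)=\tfrac12\bigl(d_2^2,\ d_1^2+\kappa d_2^2\bigr).
\]
Enlarge \(L\), independently of \(\eps\), so that \(|\eta(d)|\le L|d|^2\). Put
\(\rho=\frac\eps8e^{-4LP}\), which has the required size.

Let \(\eps\le1\) and \(|d(0)|\le\rho\). By \eqref{eq:difference},
\(|d(t)|\le e^{Lt}|d(0)|\le\eps/8\) on \([0,2P]\). Variation of constants gives
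\[
|d(2P)-M^2d(0)|\le\int_0^{2P}e^{L(2P-t)}Le^{2Lt}|d(0)|^2\,dt
\le e^{4LP}|d(0)|^2\le\tfrac18|d(0)| .
\]
Thus \(|d(2P)|\le|d(0)|\), and by induction \(|d(t)|\le\eps/8\) for all
\(t\ge0\). The other components of the deviation are constant and have norm at
most \(\rho\). So the trajectory stays within \(\eps/4\) of \(\gamma\), hence in
\(N_\eps(Q)\).
\end{proof}

\subsection{Scalar Estimates}

In this subsection \(n=1\) and \(Q=[x_-,x_+]\) is weakly invariant, with
\(x_-<x_+\). There are \(u_-,u_+\in U\) with
\begin{equation}\label{eq:endpoints}
F(x_-,u_-)\ge0\ge F(x_+,u_+),
\end{equation}
since otherwise, by compactness of \(U\), every trajectory from one endpoint
would leave \(Q\). The closed subsets \(\{\max_uF\ge0\}\) and
\(\{\min_uF\le0\}\) of \(Q\) are thus nonempty. They cover \(Q\), so they
intersect. Hence the set defining \(\lambda\) in Theorem~\ref{thm:scalar} is
nonempty. It is compact by Carath\'eodory's theorem, so \(\lambda\) exists.

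\begin{lemma}[Expansion near the interval]\label{lem:scalar-lower}
For every \(b<\lambda\) there are \(\eps,C>0\) such that, for all \(T>0\), the
points kept in \(N_\eps(Q)\) on \([0,T]\) by one control form an interval of
length at most \(Ce^{-bT}\).
\end{lemma}

\begin{proof}
For \(x\in Q\), the compact convex set \(\Gamma(x)\) misses the half-line
\(\{0\}\times(-\infty,b]\). Strict separation gives \(c_1\in\R\) and \(c_2\ge0\)
with \(c_1v+c_2(w-b)>0\) for all \((v,w)\in\Gamma(x)\). By compactness we may
increase \(c_2\) slightly, so assume \(c_2>0\). With \(\psi=c_1/c_2\),
\[
F_x(y,u)+\psi F(y,u)>b\qquad\text{for all }u\in U
\]
at \(y=x\), and hence for \(y\) near \(x\). This inequality is preserved under
convex combinations in \(\psi\). A partition of unity therefore gives \(\eps>0\)
and a continuous function \(\psi(y)\) for which it holds on
\(\overline{N_\eps(Q)}\).

Let \(\Psi\) be a primitive of \(\psi\). Along any trajectory \(x(t)\) in
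\(N_\eps(Q)\),
\[
\int_0^TF_x(x(t),u(t))\,dt\ge bT-\Psi(x(T))+\Psi(x(0))\ge bT-2\max|\Psi| .
\]
The points kept by one control form an interval, because scalar solutions
preserve order. On it the time-\(T\) map has derivative at least
\(\exp(bT-2\max|\Psi|)\) and takes values in \(N_\eps(Q)\). This bounds its
length.
\end{proof}

\begin{lemma}[An interval kept by one control]\label{lem:scalar-upper}
For every \(b>\lambda^+\) there is \(c>0\) such that, for all \(T>0\), some
control keeps an interval of length \(ce^{-bT}\) in \(Q\) on \([0,T]\).
\end{lemma}

\begin{proof}
Choose \(x_*\in Q\) with \((0,\lambda)\in\Gamma(x_*)\). By minimality,
\((0,\lambda)\) is a boundary point of \(\Gamma(x_*)\) in \(\R^2\). It lies on a
supporting line, so it is a convex combination of at most two points
\((F,F_x)(x_*,u)\). There are two cases.

In the first case, some \(u_*\in U\) has \(F(x_*,u_*)=0\) and
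\(F_x(x_*,u_*)\le\lambda\). Let \(\gamma\equiv x_*\), with control \(u_*\).

In the second case, the two points come from values \(u',u''\) with
\(v'=F(x_*,u')>0>v''=F(x_*,u'')\), and their weights are in the ratio
\(1/v':1/|v''|\). Let \(\gamma\) run back and forth across a short compact
interval \(I\subset\inter Q\) near \(x_*\), using \(u'\) and \(u''\). As \(I\)
shrinks to \(x_*\), the ratio of the two crossing times tends to the ratio of
the weights. The mean of \(F_x\) along \(\gamma\) thus tends to \(\lambda\). Fix
\(I\) so that this mean is less than \(b\).

In both cases, \(\gamma\) is periodic and the mean \(b'\) of \(F_x\) along it is
less than \(b\). Choose \(\delta>0\) so that, on \(Q\times U\), the value of
\(F_x\) changes by at most \(b-b'\) when \(x\) changes by at most \(\delta\).
Decrease \(\delta\) so that one of the bands \([\gamma(t),\gamma(t)+\delta]\)
and \([\gamma(t)-\delta,\gamma(t)]\) lies in \(Q\) for all \(t\). A solution
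with the same control that starts in this band cannot cross \(\gamma\). While it
stays in the band, its distance \(d\) from \(\gamma\) satisfies
\(d(t)\le Ce^{bt}d(0)\), with \(C\ge1\) depending only on \(\gamma\) and its
control. Take \(c=\delta/(2C)\).
\end{proof}

\begin{lemma}[Sweeping]\label{lem:sweep}
Let \(V=1+\max_{Q\times U}|F|\). If one control keeps a compact interval \(J\)
of length \(|J|>0\) in \(Q\) on \([0,T]\), then
\[
\rstr(T,Q,Q)\le2\bigl(VT/|J|+2\bigr).
\]
\end{lemma}

\begin{proof}
Put \(\tau=|J|/V\). To a point of \([x_-,\max J]\), apply the constant control
\(u_-\). By \eqref{eq:endpoints}, the trajectory cannot pass below \(x_-\). If
it stays in \([x_-,\max J]\) on \([0,T]\), this control suffices. Otherwise it
is increasing, and it either starts in \(J\) or spends a time at least \(\tau\)
crossing \(J\). So it lies in \(J\) at a time \(k\tau\le T\), for some integer
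\(k\ge0\), without having left \(Q\). At that time switch to the control that
keeps \(J\). This uses at most \(T/\tau+2\) controls. Treat \([\min J,x_+]\) in
the same way with \(u_+\).
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:position} and take \eqref{eq:field} with \(a^+=\alpha\). The
eigenvalues of \(Df(q)\) are \(\beta\), \(a-\beta\le0\), and \(n-2\) zeros. By
\eqref{eq:equilibrium}, \(\hstr(K,Q)\le\hstr(Q,Q)\le\beta\).
Proposition~\ref{prop:lower} then gives \(\hstr(K,Q)=\beta\) and
\(\hinv(K,Q)\ge\alpha\). This settles the case \(\beta=0\).

Let \(\beta>0\), and let \(\eps\) be so small that Proposition~\ref{prop:loop}
applies and \(N_\eps(Q)\subset\Omega\). Both eigenvalues of \(M\) have modulus
at most \(\|M^2\|^{1/2}\). The other eigenvalues of the monodromy matrix equal
\(1\). Proposition~\ref{prop:periodic}, with \(G=N_\eps(Q)\), gives
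\[
\hstr(K,N_\eps(Q))\le\frac{\log^+\|M^2\|}{P}
\le\frac{C_0\eps^{-1/2}+\alpha S}{S}.
\]
Let first \(S\to\infty\) and then \(\eps\downarrow0\). We obtain
\(\hinv(K,Q)\le\alpha\).

If \(a<0<\beta\), apply Lemma~\ref{lem:steering} with \(G=N_\eps(Q)\) to the
ball of Proposition~\ref{prop:trap}. This bounds \(\rinv(T,\eps,K,Q)\)
independently of \(T\) for small \(\eps\), and hence for all \(\eps>0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
The ball satisfies \eqref{eq:position} with \(p=e_2\) and \(q=e_1\). The lower
bound follows from Proposition~\ref{prop:slow}. By Theorem~\ref{thm:main},
\[
\rinv(T,\eps,Q,Q)\le\rstr(T,Q,Q)\le e^{(\beta+1)T}
\]
for large \(T\) and all \(\eps\).

For the other upper bound, choose \(\tau\) so that the segment from any
\(x\in Q\) to \(q\), run in time \(\tau\), is slow. Let \(\rho\) be as in
Proposition~\ref{prop:trap}. The control of this segment takes
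\(x+\rho e^{-L\tau}\B\) into \(q+\rho\B\), along trajectories that stay within
\(\rho<\eps\) of \(Q\). Follow it by the trapping control. Since
\(O(\rho^{-n})\) such balls cover \(Q\), we get
\(\log\rinv(T,\eps,Q,Q)=O(\eps^{-1/2})\), uniformly in \(T\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Finiteness follows from \eqref{eq:equilibrium}. Let \(Q'\subseteq Q\) belong to
\(\mathcal K\). Lemma~\ref{lem:steering}, with \(G=\inter Q\) and a ball in
\(\inter Q'\), shows that
\begin{equation}\label{eq:antitone}
H^*(Q)=\hstr(Q',Q)\le H^*(Q').
\end{equation}
For small \(\eps\), the set \(Q_\eps=Q+\eps\B\) belongs to \(\mathcal K\). By
\eqref{eq:antitone}, \(H^*(Q_\eps)=\hstr(Q,Q_\eps)\). Since
\(N_\eps(Q)\subset Q_\eps\subset N_{2\eps}(Q)\), it follows that
\(H^*(Q_\eps)\) increases to \(H(Q)\) as \(\eps\downarrow0\). Every body within
Hausdorff distance \(\eps\) of \(Q\) lies in \(Q_\eps\). By
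\eqref{eq:antitone}, the infimum in (i) equals \(H^*(Q_\eps)\). This proves (i).

If \(Q'\subset\inter Q\), then \(Q'_\eps\subseteq Q\) for small \(\eps\). So
\(H^*(Q)\le H^*(Q'_\eps)\le H(Q')\), which is (ii).

By (ii), the open intervals \((H(Q^s),H^*(Q^s))\) are pairwise disjoint. Only
countably many of them can be nonempty. Next, \(\mathcal K\) is open in the
complete metric space of nonempty compact convex sets, so it is a Baire space.
By (i), \(H\) is lower semicontinuous. It is therefore continuous at every point
of a residual set. At such a point \(Q\), statement (ii) gives
\(H^*(Q)\le\lim_{s\uparrow1}H(Q^s)=H(Q)\). This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
The existence of \(\lambda\) was shown after \eqref{eq:endpoints}. Since \(K\)
has positive measure, Lemma~\ref{lem:scalar-lower} gives \(\hinv(K,Q)\ge b\) for
every \(b<\lambda\). For \(b>\lambda^+\), Lemmas~\ref{lem:scalar-upper}
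and~\ref{lem:sweep} give \(\rstr(T,Q,Q)=O(Te^{bT})\) as \(T\to\infty\). Hence
\[
\lambda^+\le\hinv(K,Q)\le\hstr(K,Q)\le\hstr(Q,Q)\le\lambda^+ .\qedhere
\]
\end{proof}

\section{Discussion}

\subsection{Positive Regimes}

Neither the dimension nor the degree in Theorem~\ref{thm:main} can be lowered.
For the dimension, this is Theorem~\ref{thm:scalar}. For the degree, let \(f\)
be affine with linear part \(A\), and absorb its constant term into \(U\). For a
compact weakly invariant \(Q\) and a compact \(K\subseteq Q\) of positive
measure, \cite[Theorem 5.1]{CK} gives
\(\hinv(K,Q)=\sum_i(\operatorname{Re}\lambda_i(A))^+\). On a body in \(\Omega\),
the bound \eqref{eq:equilibrium} then forces equality.

Theorem~\ref{thm:envelope} shows that the order of the choices matters. Every
convex body of dimension at least two has a gap for some fully actuated system,
but a fixed system has a gap only on a meager subset of \(\mathcal K\). Our
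examples do not conflict with the hyperbolic theory of \cite{DK1,DK2}. When
\(a<\beta\) and \(\beta>0\), the equilibria \(p\) and \(q\) have unstable
dimensions two and one, so there is no hyperbolic splitting of constant
dimension.

\subsection{Methodological Difference}

In \cite{Yao}, the target prescribes the control exactly, and the effect of a
late error fades. A tolerance helps because it hides these errors. The same
rigidity prevents the choice \(K=Q\) there. States with the same alternating
code and different values of the clock variable require controls that switch at
different times, so \(\hstr(Q,Q)=\infty\).

Here the target prescribes no control, and every slow path in it is available.
The tolerance helps because it gives access to linearizations that do not
preserve the cone. This mechanism uses expansion, which Yao's does not. Some
expansion is unavoidable in our class: by \eqref{eq:equilibrium}, the strict
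entropy of a fully actuated system on a body vanishes as soon as \(Df\) has no
unstable eigenvalue at one point of the body. Without full actuation, a gap with
\(K=Q\) convex is compatible with uniform contraction, as
Appendix~\ref{app:vertex} shows.

\subsection{Data-rate Interpretation}

Selecting one of \(r\) controls takes \(\log_2r\) bits. In
Theorem~\ref{thm:scale}, keeping the state in the ball requires
\(\beta/\log2\) bits per unit time in the long run. Keeping it forever in the
concentric ball of radius \(1+\eps\) requires a single message, whose optimal
length has order \(\eps^{-1/2}\). This describes, for our example, the joint
dependence on time and tolerance that \cite{Yao} proposes to study. For
comparison, \(O(\log(1/\eps))\) bits suffice in Yao's example.

\section{Conclusion}

On a body \(Q\) of dimension at least two, the inequality
\(0\le\hinv(Q,Q)\le\hstr(Q,Q)\) is the only restriction on a pair of finite
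entropies. This remains true for fully actuated quadratic systems. Equality
holds on weakly invariant intervals, and on generic convex bodies for a fixed
fully actuated system.

Accessibility alone does not restore equality, and by the appendix neither does
isolation alone. We do not know whether the two conditions together force
equality on the closure of a control set.

\appendix

\section{Vertex Comparison}\label{app:vertex}

The examples in this appendix are not fully actuated. They use a target that
narrows to a vertex, with a contracting height \(z\) and an expanding slope
\(y/z\). Kruglikov and Rypdal \cite{KR} used expansion of angles at a vertex to
obtain piecewise affine contractions of positive entropy. The coordinate \(z\)
also plays the role of the fading variable in \cite{Yao}.

A \emph{control set} is a maximal controlled invariant set of approximate
controllability. A compact set \(Q\) is \emph{isolated} if, for some
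\(\delta>0\), every trajectory that stays in \(\overline{N_\delta(Q)}\) on
\([0,\infty)\) lies in \(Q\). For control-affine systems with compact convex
control range, isolation makes \(\hstr(K,N_\eps(Q))\) independent of small
\(\eps>0\) \cite[Proposition 4.1]{CCS}. Part (c) below shows that this value can
still differ from \(\hstr(K,Q)\).

\begin{proposition}[Vertex examples]
Let \(\beta>0\). Consider the planar systems
\[
\dot y=(b+g)y+bzu,\qquad \dot z=gz-s,\qquad u\in[-1,1],
\]
with the data below. In each case \(Q\) is weakly invariant, and \(K\) denotes
any compact subset of \(Q\) of positive measure.
\begin{enumerate}
\item[(a)] Let \(b=\beta\), \(g=-2\beta\), \(s=0\), and
\(Q=\{|y|\le z\le1\}\). Every control contracts Euclidean distances at rate at
least \(\beta/2\). Moreover, \(\hinv(K,Q)=0\) and \(\hstr(K,Q)=\beta\).
\item[(b)] Let \(b=\beta\) and \(g=2\beta(v(2-z)-1)\), where \(v,s\in[0,1]\) are
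further inputs, and let \(Q\) be as in (a). The Lie algebra rank condition holds
everywhere, and \(Q\) is the closure of a control set. Moreover,
\(\hinv(K,Q)=0\) and \(\hstr(K,Q)=\beta\).
\item[(c)] Let \(0<\alpha<\beta\), \(b=\beta-(\beta-\alpha)z^2\),
\(g=-(\beta-\alpha)(1-z^2)\), \(s=0\), and \(Q=\{|y|\le|z|\le1\}\). Then \(Q\)
is isolated, \(\hinv(K,Q)=\alpha\), and \(\hstr(K,Q)=\beta\).
\end{enumerate}
\end{proposition}

\begin{proof}
For \(z\ne0\), the slope \(w=y/z\) satisfies
\begin{equation}\label{eq:slope}
\dot w=b(w+u)+sw/z .
\end{equation}

\emph{Upper bounds.} Use the constant controls \(u=-c\), \(c\in[-1,1]\), with
\(v=s=0\). The origin is then fixed. For \(|z|\le1\), the value \(|z|\) is
nonincreasing, the sign of \(z\) is constant, and \(0<b\le\beta\). By
\eqref{eq:slope}, such a control keeps in \(Q\) on \([0,T]\) every point of
\(Q\) with slope in \(c+e^{-\beta T}([-1,1]-c)\). In particular \(Q\) is weakly
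invariant. As \(c\) varies, we obtain every subinterval of \([-1,1]\) of length
\(2e^{-\beta T}\). Thus \(\rstr(T,Q,Q)\le\lceil e^{\beta T}\rceil\).

Under the same control, \((cz,z)\in Q\), and \(\xi=y-cz\) satisfies
\(\dot\xi=(b+g)\xi\). In (a) and (b) we have \(b+g=-\beta\), so an
\(\eps/2\)-net of values \(c\) keeps \(Q\) in \(N_\eps(Q)\) forever. In (c) we
have \(b+g=\alpha\), so an \(\eps e^{-\alpha T}/2\)-net suffices on \([0,T]\).

\emph{Lower bounds.} Choose a line \(z=z_0\), with \(0<|z_0|<1\), that meets
\(K\) in a set of positive linear measure. Under a common control, two points of
this line have the same \(z(t)\), and their distance is
\(d(T)=d(0)\exp\int_0^T(b+g)\,dt\). In (c) this gives \(\hinv(K,Q)\ge\alpha\).
If both points are kept in \(Q\), then
\[
d(T)\le2|z(T)|\le2\exp\int_0^Tg\,dt,
\qquad\text{so}\qquad
d(0)\le2\exp\Bigl(-\int_0^Tb\,dt\Bigr).
\]
In (b) we used \(s\ge0\) and \(z(T)\ge0\). In (a) and (b), \(b=\beta\). In (c),
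\(z(t)\) does not depend on the control and tends to zero, so \(b\to\beta\).
Hence \(\hstr(K,Q)\ge\beta\) in all cases.

\emph{Structural claims.} In (a), the difference \((d_y,d_z)\) of two solutions
with the same control satisfies
\[
\frac12\frac{d}{dt}(d_y^2+d_z^2)=\beta(-d_y^2+ud_yd_z-2d_z^2)
\le-\frac\beta2(d_y^2+d_z^2).
\]

In (b), the inputs \(u\) and \(s\) have the vector fields
\(\beta z\partial_y\) and \(-\partial_z\). The second field and their bracket
span the plane. With \(s=0\), the variables \(w\in(-1,1)\) and \(z\in(0,1)\) can
independently be raised, lowered, or held fixed. So \(\inter Q\) lies in a
control set \(D\). The sets \(\{z\le1\}\) and \(\{z\le0\}\) are forward
invariant under all controls. By \eqref{eq:slope}, so is the closed set
\(\{z\le|y|\}\). Hence \(D\subseteq\{|y|<z\le1\}\) and \(\overline D=Q\).

In (c), a trajectory with \(|z|>1\) is unbounded. If \(|z|\le1\) and
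\(|y|>|z|\), then \(\frac{d}{dt}(|y|-|z|)\ge\alpha(|y|-|z|)\), and the
trajectory is again unbounded. So every trajectory that is bounded on
\([0,\infty)\) lies in \(Q\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bochi}
J.~Bochi, \emph{Genericity of zero Lyapunov exponents}, Ergodic Theory Dynam.
Systems, 22 (2002), pp.~1667--1696.

\bibitem{BM}
J.~Bochi and I.~D.~Morris, \emph{Continuity properties of the lower spectral
radius}, Proc. Lond. Math. Soc., 110 (2015), pp.~477--509; arXiv:1309.0319.

\bibitem{CCS}
F.~Colonius, J.~A.~N.~Cossich, and A.~J.~Santana, \emph{Invariance pressure of
control sets}, SIAM J. Control Optim., 56 (2018), pp.~4130--4147;
arXiv:1805.11858.

\bibitem{CK}
F.~Colonius and C.~Kawan, \emph{Invariance entropy for control systems}, SIAM J.
Control Optim., 48 (2009), pp.~1701--1721.

\bibitem{CKN}
F.~Colonius, C.~Kawan, and G.~Nair, \emph{A note on topological feedback entropy
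and invariance entropy}, Systems Control Lett., 62 (2013), pp.~377--381.

\bibitem{DK1}
A.~Da~Silva and C.~Kawan, \emph{Invariance entropy of hyperbolic control sets},
Discrete Contin. Dyn. Syst., 36 (2016), pp.~97--136; arXiv:1408.2416.

\bibitem{DK2}
A.~Da~Silva and C.~Kawan, \emph{Robustness of critical bit rates for practical
stabilization of networked control systems}, Automatica, 93 (2018),
pp.~397--406; arXiv:1610.07551.

\bibitem{KawanThesis}
C.~Kawan, \emph{Invariance Entropy for Control Systems}, doctoral thesis,
Universit\"at Augsburg, 2009.

\bibitem{KawanCS}
C.~Kawan, \emph{Invariance entropy of control sets}, SIAM J. Control Optim., 49
(2011), pp.~732--751.

\bibitem{KawanBook}
C.~Kawan, \emph{Invariance Entropy for Deterministic Control Systems: An
Introduction}, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{KR}
B.~Kruglikov and M.~Rypdal, \emph{A piece-wise affine contracting map with
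positive entropy}, Discrete Contin. Dyn. Syst., 16 (2006), pp.~393--394;
arXiv:math/0504187.

\bibitem{NEMM}
G.~N.~Nair, R.~J.~Evans, I.~M.~Y.~Mareels, and W.~Moran, \emph{Topological
feedback entropy and nonlinear stabilization}, IEEE Trans. Automat. Control, 49
(2004), pp.~1585--1597.

\bibitem{Yao}
S.~Yao, \emph{Invariance entropy in the dust}, preprint, arXiv:2607.02279, 2026.

\end{thebibliography}

\end{document}
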